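# Sharp Rates for Proximal Gradient Methods with Conjugate Momentum: A Worst-Case Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst case of $\mathrm{P^2GM}$\_CM, the subspace proximal Newton method of Chen and Yang, on composite problems whose smooth part is strongly convex with condition number $\kappa$. We prove that their linear rate is sharp up to a factor depending only on the line search constants. We assume that the safeguard intervals are not too narrow and are compatible with the curvature bounds, and that Hessian–vector products are exact or use a small enough difference step.

For large $\kappa$ and variable preconditioners obeying the same spectral bounds as the Hessian, reducing the objective gap by a factor $\delta$ then takes $\Theta(\kappa^3\log(1/\delta))$ iterations in the worst case. Without momentum, $O(\kappa^2\log(1/\delta))$ iterations suffice. The lower bound persists if the subspace contains all past directions.

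For a fixed preconditioner whose condition number $\chi$ is at most a small multiple of $\kappa^2$, scaled by the Barzilai–Borwein rule, the worst case over problems and initializations is $\Theta(\kappa^2\chi\log(1/\delta))$. It occurs with three variables and one linear constraint. Finally, we give a two-variable LASSO problem on which the method, with a constant preconditioner and a suitable starting point, never identifies the support and contracts the gap only by $1-O(1/\kappa)$ per iteration.

## 1 Introduction

Many models in learning and imaging lead to the composite problem
$$
\min_{x\in\mathbb R^n}F(x)=f(x)+g(Ax),\tag{1}
$$
where $g$ is proper, convex and lower semicontinuous and $A$ is a matrix. In this paper $f$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$.

Subspace methods try to use curvature at the price of a first-order step. Yuan and Stoer [12] minimize a quadratic model over the plane spanned by the gradient and the previous step, and recent variants appear in [9, 10, 13]. Chen and Yang [3] extended this idea to (1). Their method, $\mathrm{P^2GM}$\_CM, adapts a preconditioner to $A$ so that the proximal gradient direction has a closed form. Since this preconditioner may fit $f$ badly, they correct the direction with a Newton model on a plane. The model is minimized approximately along Hessian-conjugate directions, and an Armijo search follows.

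The method clips its curvature estimates to an interval $[c_1,c_2]$ and admits preconditioners with spectrum in $[c_3,c_4]$. For $\mu\le c_4$ and $c_1\le L$, it is shown in [3] that each iteration after the first removes a fraction of the objective gap of order at least
$$
\theta:=\frac{\mu}{c_4}\cdot\min\Big\{\frac{c_3}{c_2},1\Big\}\cdot\frac{c_1}{L}.\tag{2}
$$
If both intervals equal $[\mu,L]$, then $\theta=\kappa^{-3}$. This looks pessimistic. The same preconditioners without momentum guarantee a fraction of order $\kappa^{-2}$, and so does the proximal Newton method in the full space.

The lower bounds we know of do not reach (2). Kuruzov, Dorofeev and Gasnikov [8] showed that exact minimization of a smooth function over the Yuan–Stoer plane can need $\Omega(\kappa\log(1/\delta))$ iterations. Related bounds for nonlinear conjugate gradients are in [4]. Two works are closest to ours. Knyazev and Lashuk [7] proved that variable preconditioning can reduce the conjugate gradient method, with any memory, to steepest descent. De Klerk, Glineur and Taylor [5] found the tight rate of exact line search along directions within a fixed angle of the negative gradient. In our setting these examples concern a product of two condition numbers, that of $f$ and that of the preconditioner. This leads to the following question.

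<p align="center"><i>Can all three factors in (2) be lost at once, at every iteration of a long run?</i></p>

We show that they can. The first two results below require $c_2/c_1$ to exceed a constant, and Hessian–vector products that are exact or use a polynomially small difference step.

- **Variable preconditioners.** If $\mu\le c_1$, $c_2\le L$ and $c_4\ge\max\{\mu,64c_3\}$, the rate (2) is sharp (Corollary 1). When $c_3\le c_2$, the example has $g=0$ and $f\in C^\infty$, and it applies to subspace Newton steps with any amount of memory (Theorem 1). In that regime momentum worsens the worst case by a factor of order at least $c_2/c_1$, which can be as large as $\kappa$.
- **A fixed preconditioner.** The experiments in [3] scale one matrix $P$ by a Barzilai–Borwein step. Suppose that the safeguards are inactive and that the condition number $\chi$ of $P$ is at most a small multiple of $\kappa^2$. The worst-case fraction, over problems, starting points and initial scales, is then of order $1/(\kappa^2\chi)$ (Theorem 2 and Corollary 1). So in the worst case the subspace model removes none of the dependence on $\chi$, even if it is minimized exactly.
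- **Local convergence.** Chen and Yang ask whether their framework has superlinear or fast local convergence. For the algorithm as stated, with a constant preconditioner, a LASSO problem in $\mathbb R^2$ and a particular starting point give a negative answer (Theorem 3).

Section 2 recalls the algorithm and the known upper bounds, and Section 3 collects the tools for building hard instances. The global lower bounds are proved in Section 4 and the local one in Section 5. Section 6 concludes.

## 2 Preliminaries

We write $\|x\|_H^2=x^\top Hx$, and $\Pi^H_\Omega$ for the projection onto $\Omega$ in this norm. Let $x^*$ solve (1), and put
$$
\mathcal E_k:=F(x^k)-F(x^*),\qquad
\Delta_k(d):=\nabla f(x^k)^\top d+g(Ax^k+Ad)-g(Ax^k).
$$
For $\epsilon>0$ let $H_k(v):=(\nabla f(x^k+\epsilon v)-\nabla f(x^k))/\epsilon$. The value $\epsilon=0$ stands for $H_k(v)=\nabla^2f(x^k)v$. Let $q_k(v)$ be the point of $[c_1,c_2]$ nearest to $v^\top H_k(v)/\|v\|^2$. For strongly convex $f$, the method of [3] reads as follows.

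**Algorithm 1** ($\mathrm{P^2GM}$\_CM). Given $x^0$ and $\sigma,\gamma\in(0,1)$, repeat for $k=0,1,\dots$

1. Choose $c_3I\preceq P_k\preceq c_4I$ and let $v_k$ minimize $\Delta_k(v)+\frac12\|v\|_{P_k}^2$. Stop if $v_k=0$. If $k=0$, set $d_0=v_0$ and go to step 5.
2. Set $s_k=\Pi^{P_k}_{\operatorname{dom}(g\circ A)}(x^k+d_{k-1})-x^k$ and $\displaystyle\tilde s_k=s_k-\frac{s_k^\top H_k(v_k)}{q_k(v_k)\|v_k\|^2}v_k$.
3. Let $\alpha_1$ minimize $\Delta_k(\alpha v_k)+\frac12q_k(v_k)\|\alpha v_k\|^2$ over $\alpha\in\mathbb R$, and define $\alpha_2$ likewise from $\tilde s_k$. Set $\tilde d_k=\alpha_1v_k+\alpha_2\tilde s_k$.
4. Let $\alpha_3$ minimize $\Delta_k(\alpha\tilde d_k)+\frac{\alpha^2}2\big(q_k(v_k)\|\alpha_1v_k\|^2+q_k(\tilde s_k)\|\alpha_2\tilde s_k\|^2\big)$. Set $d_k=\alpha_3\tilde d_k$.
5. Let $t_k$ be the largest of $1,\gamma,\gamma^2,\dots$ with $F(x^k+t_kd_k)-F(x^k)\le\sigma t_k\Delta_k(d_k)$. Set $x^{k+1}=x^k+t_kd_k$.

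Steps 2–4 are meant to minimize the Newton model
$$
\Phi_k(d):=\Delta_k(d)+\tfrac12d^\top\nabla^2f(x^k)d
$$
approximately over $\operatorname{span}\{v_k,s_k\}$.

**Remark 1.** Suppose that $\nabla^2f$ equals a constant matrix $H$, with spectrum in $[c_1,c_2]$, on a ball around $x^k$ containing $x^k+\epsilon v_k$ and $x^k+\epsilon\tilde s_k$. Then $\tilde s_k$ is the part of $s_k$ that is $H$-orthogonal to $v_k$, and steps 3 and 4 minimize $\Phi_k$ along three lines. If moreover $\Delta_k(\alpha v_k+\alpha'\tilde s_k)=\Delta_k(\alpha v_k)+\Delta_k(\alpha'\tilde s_k)$ for all $\alpha,\alpha'$, then $\tilde d_k$ minimizes $\Phi_k$ over the whole plane, and $d_k=\tilde d_k$.

The following upper bounds concern a single iteration. They use $c_3I\preceq P_k\preceq c_4I$ only for the current $k$.

**Proposition 1.** *Let $\mu\le c_4$ and $c_1\le L$.*

*(i) [3, Theorem 2] For $k\ge1$, Algorithm 1 satisfies $\mathcal E_{k+1}\le\big(1-\frac14\sigma(1-\sigma)\gamma\,\theta\big)\mathcal E_k$.*

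*(ii) If $d_k=v_k$ is used instead, then $\mathcal E_{k+1}\le\big(1-\sigma\frac{\mu}{c_4}\min\{1,2\gamma(1-\sigma)\frac{c_3}{L}\}\big)\mathcal E_k$.*

*Proof.* We recall the standard argument for (ii). Optimality of $v_k$ gives
$$
\Delta_k(v_k)\le-\|v_k\|_{P_k}^2.\tag{3}
$$
With the descent inequality, this yields $t_k\ge\min\{1,2\gamma(1-\sigma)c_3/L\}$. Comparing $v_k$ with $\frac\mu{c_4}(x^*-x^k)$ and using convexity of $\Delta_k$, we obtain
$$
\Delta_k(v_k)\le\frac\mu{c_4}\Big(\Delta_k(x^*-x^k)+\frac\mu2\|x^*-x^k\|^2\Big)\le-\frac\mu{c_4}\mathcal E_k .
$$
Insert both bounds in step 5. ∎

## 3 Construction of hard instances

We prescribe a slow trajectory on a quadratic function. We then alter the Hessian near each iterate so that the algorithm follows this trajectory. Prescribing derivatives along a trajectory is a familiar route to lower bounds; see [2]. Sections 3 and 4 use the following assumption.

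**Assumption 1.** $\mu\le c_1$, $\;Kc_1\le c_2\le L$ and $\mu\le c_4$, where $K$ is a sufficiently large constant depending only on $\sigma$ and $\gamma$.

The quotients $v^\top H_k(v)/\|v\|^2$ always lie in $[\mu,L]$. Hence every choice with $c_1\le\mu$ and $c_2\ge L$ gives the same iterates as $c_1=\mu$, $c_2=L$.

The constant $C$ and the constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\sigma$ and $\gamma$. The hidden constants do not depend on $K$, which is chosen last. We fix
$$
m=2\mu,\quad M=\frac L2,\quad a=2c_1,\quad b=\frac{c_2}4,\quad \omega=(1+\gamma)(1-\sigma),\quad\beta=\frac{\omega}{2-\omega}.
$$
Then $[a,b]\subset[c_1,c_2]\cap[m,M]$ and $2\beta/(1+\beta)=\omega$. Let $t$ be the power of $\gamma$ with $8a\le tM<8a/\gamma$. It satisfies
$$
t=\Theta(c_1/L),\qquad t\le tM/b=O(1/K),\qquad t\le\gamma.\tag{4}
$$

The first lemma is a variant of the reflection argument in [7, Lemma 2.3].

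**Lemma 1.** *Let $0<a'<b'$, and let $d\neq0$ and $w$ satisfy $d^\top w\ge2a'\|d\|^2$ and $\|w\|^2\le\frac{b'}2d^\top w$. Then $Hd=w$ for some symmetric $H$ with $a'I\preceq H\preceq b'I$.*

*Proof.* We have
$$
\Big\|w-\frac{a'+b'}2d\Big\|^2-\Big(\frac{b'-a'}2\Big)^2\|d\|^2=\|w\|^2-(a'+b')d^\top w+a'b'\|d\|^2\le0 .
$$
Hence $w-\frac{a'+b'}2d=\lambda Ud$, where $0\le\lambda\le\frac{b'-a'}2$ and $U$ is a reflection or the identity. Take $H=\frac{a'+b'}2I+\lambda U$. ∎

The second lemma changes the Hessian at a point without changing the value or the gradient there.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $Q$ and $H$ be symmetric with spectra in $[m,M]$, and let $R>0$. Then some $\varphi\in C^\infty(\mathbb R^n)$ satisfies $\mu I\preceq Q+\nabla^2\varphi\preceq LI$ and $|\varphi|\le LR^2/2$ everywhere, and*
$$
\varphi(x)=0\ \text{ for }\|x\|\ge R,\qquad\varphi(x)=\tfrac12x^\top(H-Q)x\ \text{ for }\|x\|\le\kappa^{-C_0}R.
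$$

*Proof.* Fix $\psi\in C^\infty(\mathbb R)$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For symmetric $E$ and $\varrho>0$, the Hessian of $\frac12\psi(\|x\|/\varrho)x^\top Ex$ has norm at most $C_\psi\|E\|$, where $C_\psi\ge1$ is independent of $\varrho$ and $n$.

Write $Q=S^\top S$ and $H=S^\top\Lambda S$, where $\Lambda$ is diagonal with entries in $[1/\kappa,\kappa]$. Let $J$ be the least positive integer with $\kappa^{1/J}-1\le1/(2C_\psi)$. It is at most an absolute multiple of $\log\kappa$. Put $Q_i=S^\top\Lambda^{i/J}S$. With $s=i/J$, the scalar arithmetic–geometric mean inequality gives
$$
Q_i\preceq(1-s)Q+sH,\qquad Q_i^{-1}\preceq(1-s)Q^{-1}+sH^{-1}.
$$
So each $Q_i$ has spectrum in $[m,M]$. For $0\le i<J$ define
$$
\varphi_i(x)=\tfrac12\psi\big(\|x\|_{Q_i}/\varrho_i\big)\,x^\top(Q_{i+1}-Q_i)x,\qquad\varrho_i=4^{-i}\sqrt\mu\,R .
$$
The change of variables $x\mapsto\Lambda^{i/(2J)}Sx$ shows that $-\frac12Q_i\preceq\nabla^2\varphi_i\preceq\frac12Q_i$.

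Let $W_i=\{x:\|x\|_{Q_i}\le\varrho_i\}$ and $\varphi=\sum_{i<J}\varphi_i$. Since $Q_{i+1}\succeq\frac12Q_i$, the set $W_{i+1}$ lies in the interior of $\frac12W_i$. If $i<J$ is the last index with $x\in W_i$, then $Q+\nabla^2\varphi(x)=Q_i+\nabla^2\varphi_i(x)$, which has spectrum in $[\mu,L]$.

The function $\varphi$ vanishes outside $W_0\subset\{\|x\|<R\}$. It equals $\frac12x^\top(H-Q)x$ on $\frac12W_{J-1}$, which contains the ball of radius $4^{-J}\kappa^{-1/2}R$. The bound on $|\varphi|$ follows from Taylor's formula at $0$. ∎

Given a quadratic with Hessian $Q$, we say that we *implant $H$ at $\bar x$ with radius $R$* when we add $\varphi(\cdot-\bar x)$ to it. Implanting in pairwise disjoint balls preserves $\mu$-strong convexity and $L$-smoothness.

The last lemma determines the outcome of the line search.

**Lemma 3.** *Let $D>0$ and $B=(\omega+O(1/K))D$. Suppose that for $\zeta\in\{1,1/\gamma\}$,*
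$$
F(x^k+\zeta td_k)-F(x^k)-\sigma\zeta t\Delta_k(d_k)=-(1-\sigma)\zeta D+\tfrac12\zeta^2B+O(D/K).
$$
*Then $t_k=t$.*

*Proof.* Up to $O(D/K)$, the right side equals $-\frac12(1-\sigma)(1-\gamma)D$ at $\zeta=1$ and $\frac1{2\gamma^2}(1-\sigma)(1-\gamma)D$ at $\zeta=1/\gamma$. So $t$ is accepted and $t/\gamma$ is rejected. The left side is convex in $\zeta$ and vanishes at $0$, so all larger steps are rejected too. ∎

## 4 Lower bounds for the linear rate

Both constructions use a stiff coordinate $y$ that changes sign at every step, as in the zigzag of [5, Example 5.2]. The model underestimates the curvature in $y$, so the conjugate direction overshoots. The line search must then shorten the whole step by the factor $t=\Theta(c_1/L)$, including its useful part.

### 4.1 Variable preconditioners

Here the preconditioners expose only a fraction $\Theta(c_3/c_4)$ of the squared error, and the model overestimates the curvature of that part by a factor $\Theta(c_2/\mu)$. As in [7], a new dimension at every step makes memory useless.

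**Theorem 1.** *Suppose that Assumption 1 holds, $c_3\le c_2$ and $c_4\ge64c_3$. For every $N\ge1$ there are a $\mu$-strongly convex, $L$-smooth $f\in C^\infty(\mathbb R^{N+2})$, a point $x^0$ and matrices $c_3I\preceq P_k\preceq c_4I$ such that Algorithm 1, with $g=0$ and any $0\le\epsilon\le\theta^C$, satisfies*
$$
\mathcal E_{k+1}\ge(1-C\theta)\,\mathcal E_k>0,\qquad1\le k\le N.
$$
*The iterates are unchanged if, for $k\ge1$, $d_k$ minimizes $\Phi_k$ over any subspace $\mathcal L_k$ with $\operatorname{span}\{v_k,d_{k-1}\}\subseteq\mathcal L_k\subseteq\operatorname{span}\{v_0,\dots,v_k\}$.*

*Proof.* *Step 1: the trajectory.* Define positive numbers $\xi,\lambda,\rho,r$ by
$$
\xi=\frac{32c_3}{c_4},\quad\lambda=1-\frac{tm}b,\quad\rho^2=1-\xi(1-\lambda^2),\quad(1+\rho)Mr^2=\beta\xi m(1-\lambda).
$$
Then $\xi\le\frac12$ and $\lambda\le\rho<1$. From (4) we get
$$
1-\lambda=O(1/K),\qquad1-\rho=\Theta(\theta),\qquad Mr\le m,\qquad r^2\le\xi.\tag{5}
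$$

Write $x=(y,w)\in\mathbb R\times\mathbb R^{N+1}$. Let $w^1$ be the nonnegative unit vector with
$$
\sum_{i>k}(w^1_i)^2=(1-\xi)\rho^{2(k-1)},\qquad 1\le k\le N.
$$
Let $\hat w^k$ be $w^k$ with all coordinates after the $k$th set to zero, and define
$$
w^{k+1}=w^k-(1-\lambda)\hat w^k,\qquad y_k=(-\rho)^{k-1}r,\qquad x^k=(y_k,w^k).
$$
All $w^k$ are nonnegative, and $w^k$ agrees with $w^1$ after the $k$th coordinate. So if $k\le N$ and $\|w^k\|=\rho^{k-1}$, then $\|\hat w^k\|^2=\xi\rho^{2(k-1)}$ and
$$
\|w^{k+1}\|^2=\|w^k\|^2-(1-\lambda^2)\|\hat w^k\|^2=\rho^{2k}.
$$
By induction these identities hold for $1\le k\le N$.

*Step 2: the function.* Let $Q=\operatorname{diag}(M,mI)$ and $H=\operatorname{diag}\big(\frac{tM}{1+\rho},bI\big)$. By (4), the spectrum of $H$ lies in $[a,b]$. Obtain $f$ from $f_0(x)=\frac12x^\top Qx$ by implanting $H$ at $x^1,\dots,x^N$ with radii $R_k=\frac14(1-\rho)|y_k|$.

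For $j>k$ we have $|y_k-y_j|\ge4R_k$. Thus the balls have disjoint projections on the $y$-axis, and they contain neither $0$ nor $x^{N+1}$. It follows that $x^*=0$, $\nabla f(x^k)=Qx^k$ and
$$
f(x^{k+1})=\rho^2f(x^k),\qquad 1\le k\le N.\tag{6}
$$

Let $\mathcal S_k$ be spanned by the $y$-axis and the first $k$ axes of $w$. Since $H$ is diagonal, the minimizer of $\Phi_k$ over $\mathcal S_k$ is
$$
d_k:=-\frac1t\big((1+\rho)y_k,\ (1-\lambda)\hat w^k\big)=\frac{x^{k+1}-x^k}t .
$$
It remains to show that the algorithm generates these points and directions.

*Step 3: the starting point.* We use the following consequence of Lemma 1. Let $v$ make an acute angle $\phi$ with $-\nabla f(x)$, and suppose that
$$
2c_3\le-\nabla f(x)^\top v/\|v\|^2\le\tfrac12c_4\cos^2\phi.\tag{7}
$$
Then $v=-P^{-1}\nabla f(x)$ for some $P$ with $c_3I\preceq P\preceq c_4I$. In particular, any descent direction with $\cos^2\phi\ge\xi/8$ has a positive multiple of this form.

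Choose $p\in[2c_3,4c_3]$ so that the distance from $\log_\gamma(m/p)$ to the integers is $\Omega(1)$. Let $t_0$ be the largest of $1,\gamma,\dots$ with $\vartheta:=t_0m/p\le2(1-\sigma)$. Then $|1-\vartheta|<1$ and $|1-\vartheta|=\Omega(1)$. Since $c_3\le c_2$, we also have
$$
\vartheta\ge\min\Big\{\frac m{4c_2},2\gamma(1-\sigma)\Big\}=\frac m{16b}.
$$
With $e=(0,\hat w^1)$, put
$$
x^0=x^1+\frac{\vartheta}{1-\vartheta}e,\qquad v_0=d_0=-\frac{m}{p(1-\vartheta)}e,
$$
so that $x^0+t_0d_0=x^1$.

The points $x^0$ and $x^0+t_0d_0/\gamma$ have $y=y_1$. Their distance from $x^1$ is at least $(1-\gamma)\vartheta\sqrt\xi$, while $R_1\le t\frac mb\sqrt\xi$ by (5). For large $K$ both points therefore lie outside all the balls.

A direct computation now gives $-\nabla f(x^0)^\top v_0=p\|v_0\|^2$ and $\cos^2\phi\ge\xi/2$. So (7) provides $P_0$. For $f_0$, a step $t'$ along $d_0$ is accepted exactly when $t'm/p\le2(1-\sigma)$. The functions $f$ and $f_0$ agree at $x^0$, $x^1$ and $x^0+t_0d_0/\gamma$. By convexity, the first line search returns $t_0$.

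*Step 4: the other preconditioners.* By (5), $\|\nabla f(x^k)\|^2\le2m^2\|\hat w^k\|^2/\xi$. For $k\ge2$ consider
$$
\frac bm(d_k+\rho d_{k-1})=-(0,\ \hat w^k+\rho\hat w^{k-1}).
$$
Its norm is at most $2\|\hat w^k\|$, and its inner product with $-\nabla f(x^k)$ is at least $m\|\hat w^k\|^2$. Hence $\cos^2\phi\ge\xi/8$, and we choose $P_k$ so that $v_k$ is a positive multiple of it.

For $k=1$ the direction $-e$ has $\cos^2\phi\ge\xi/2$. We add a small positive multiple of $d_1$ to $-e$, keeping $\cos^2\phi\ge\xi/8$, and choose $P_1$ in the same way.

In all cases $v_k$ and $d_{k-1}$ are independent, their span contains $d_k$, and $v_0,\dots,v_k\in\mathcal S_k$. Therefore $d_k$ minimizes $\Phi_k$ over every admissible $\mathcal L_k$.

*Step 5: the finite differences.* We have $\kappa\le1/\theta$, $\mu/c_3\le1/\theta$ and $r^2=\Theta(\theta/\kappa)$. Hence $R_k=\Omega(\theta^2\rho^{k-1})$, while $\|v_k\|$ and $\|d_{k-1}\|$ are $O(\rho^{k-1}/\theta)$. The $H$-orthogonal part of $d_{k-1}$ has norm at most $\sqrt\kappa\|d_{k-1}\|$.

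So for $\epsilon\le\theta^C$, both difference points lie within $\kappa^{-C_0}R_k$ of $x^k$. By Remark 1, Algorithm 1 computes $d_k$.

*Step 6: the line search.* Put $D=-t\nabla f(x^k)^\top d_k$ and $B=t^2\|d_k\|_Q^2$. The definition of $r$ gives
$$
D=(1+\beta)m(1-\lambda)\|\hat w^k\|^2,\qquad\frac BD=\frac{(1+\rho)\beta+1-\lambda}{1+\beta}=\omega+O(1/K).
$$
The point $x^k+td_k/\gamma$ has $|y|\le2|y_k|/\gamma$. Any of the balls containing it therefore has radius $O((1-\rho)|y_k|)$. Since $D\ge My_k^2$, we get $|f-f_0|=O(D/K)$ at that point. Lemma 3 gives $t_k=t$, and the theorem follows from (5) and (6). ∎

**Remark 2.** If $\beta$ is replaced by $\lambda/\rho$, then $B=D$, so $\nabla f(x^{k+1})^\top d_k=0$. Thus Theorem 1 also holds with exact line searches for $k\ge1$. It contrasts with exact minimization of $f$ itself over all past unpreconditioned gradients, which has an accelerated rate [6].

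### 4.2 A fixed preconditioner

The matrices $P_k$ in Theorem 1 are chosen adversarially. We now let one constraint do their work. Write $x=(u,y,z)$, let $A=\operatorname{diag}(\sqrt\chi,1,1)$, and let $g$ be the indicator function of $\mathbb R^2\times\mathbb R_+$. The preconditioner of [3] is then $P=A^\top A$, with condition number $\chi$. We take $P_k=p_kP$, where $p_k$ is either constant or the Barzilai–Borwein quotient [1] in the $P$-norm:
$$
p_k=\frac{(x^k-x^{k-1})^\top(\nabla f(x^k)-\nabla f(x^{k-1}))}{\|x^k-x^{k-1}\|_P^2},\qquad k\ge1.\tag{8}
$$
When (8) is used, $[c_3,c_4]$ is understood to be wide enough not to interfere.

**Theorem 2.** *Suppose that Assumption 1 holds, and consider either of the following settings.*

*(i) $c_2\le c_4$, $\chi=1$ and $p_k=c_4$ for all $k$. Put $\theta'=\mu c_1/(c_4L)$.*

*(ii) $c_1=\mu$, $c_2=L$, $1\le\chi\le\kappa^2/K$, and $p_k$ is given by (8), with a suitable $p_0=\Theta(L)$. Put $\theta'=1/(\kappa^2\chi)$.*

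*There are a $\mu$-strongly convex, $L$-smooth $f:\mathbb R^3\to\mathbb R$ and a feasible $x^0$ such that, for any $0\le\epsilon\le(\theta')^C$, Algorithm 1 satisfies*
$$
\mathcal E_{k+1}\ge(1-C\theta')\,\mathcal E_k>0\qquad\text{for all }k\ge1.
$$
*For every $k\ge1$, $d_k$ is the exact minimizer of $\Phi_k$ over $\operatorname{span}\{v_k,s_k\}$.*

*Proof.* *Step 1: parameters.* We choose $p,\eta>0$ such that, with
$$
\tau=\frac m{\chi p},\qquad\nu=\frac Mp,\qquad r=\sqrt{\frac{\beta\eta m}M},
$$
we have
$$
\tau+\nu\eta^2=\frac{2\eta}t,\qquad\frac{t\tau}2\le\eta\le t\tau.\tag{9}
$$
In setting (i), take $p=c_4$ and $\eta=t\tau/(1+\sqrt{1-t^2\tau\nu})$, and put $h=m$.

In setting (ii) we also require
$$
p(\chi\eta^2+r^2)=m\eta^2+Mr^2.\tag{10}
$$
Substituting $\eta=\zeta m/(\chi M)\le\zeta$, the equalities in (9) and (10) become
$$
\frac pM=\frac t2\Big(\frac1\zeta+\eta\Big),\qquad\frac pM=\frac{\beta+\eta}{\beta+\zeta}.
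$$
At $\zeta=t/4$ the first right side is at least $2$ and the second is at most $1$. At $\zeta=t$ they equal $\frac12+O(t)$ and $1-O(t)$. So they agree at some $\zeta\in(t/4,t)$. Then $M/2\le p\le M$, and (9) holds. Put $h=p$.

In both settings $p\ge b$, $h\in[m,M]$ and $\eta=\Theta(\theta')$. By (4),
$$
\tau,\qquad t\nu,\qquad\frac{\eta M}m,\qquad\frac{\eta^2}{r^2},\qquad\frac{t^2\nu\chi M}b\qquad\text{are all }O(1/K).\tag{11}
$$
For the third and fourth quantities we used $\eta M/m\le t\nu/\chi$. In setting (ii) the last quantity is $O(\chi/\kappa^2)$.

*Step 2: a zigzag in the $(u,y)$-plane.* Let $\rho=\frac{1-\eta}{1+\eta}$, $\ell=\frac{1+\rho}t$, $U=\operatorname{diag}(1,-1)$ and $T=\rho U$. Define
$$
\bar x=(1,r),\qquad\bar G=(m,Mr),\qquad\bar v=-(\tau,\nu r),\qquad\bar e=(\eta^2,-r),
$$
and $\bar d=(T\bar x-\bar x)/t=-\ell(\eta,r)$. Since $2/t=\ell(1+\eta)=(\ell/\rho)(1-\eta)$, the equality in (9) gives
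$$
\bar d=\bar v+(\ell-\nu)\bar e,\qquad T^{-1}\bar d=\bar v-(\ell/\rho+\nu)\bar e.\tag{12}
$$

We claim that some symmetric $\bar H$ with spectrum in $[a,b]$ satisfies
$$
\bar v^\top\bar H\bar e=0,\qquad\bar G^\top\bar e+(\ell-\nu)\bar e^\top\bar H\bar e=0.\tag{13}
$$
Let $\bar w$ be the multiple of $(\nu r,-\tau)$ with $(\ell-\nu)\bar e^\top\bar w=-\bar G^\top\bar e=Mr^2(1-\eta/\beta)$. It is orthogonal to $\bar v$. By (11),
$$
\frac{\bar e^\top\bar w}{\|\bar e\|^2}=\frac{tM}2\big(1+O(1/K)\big)\ge2a.
$$
Moreover, $\eta\le t\tau$ implies $\nu^2r^2/\tau^2\le\beta t\nu\chi$. Hence, by (4) and (11),
$$
\frac{\|\bar w\|^2}{\bar e^\top\bar w}=\frac{\bar e^\top\bar w}{\|\bar e\|^2}\cdot\frac{(\tau^2+\nu^2r^2)\|\bar e\|^2}{(\tau+\nu\eta^2)^2r^2}\le tM(1+\beta t\nu\chi)\le\frac b2 .
$$
Lemma 1 gives $\bar H$ with $\bar H\bar e=\bar w$, which proves (13).

*Step 3: the function.* For $c\ge p$ and $z_1\in(0,1]$ to be chosen in Step 4, let
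$$
f_0(u,y,z)=\tfrac12(mu^2+My^2+hz^2)+cz.
$$
For $k\ge1$ define
$$
z_k=(1-t)^{k-1}z_1,\qquad x^k=(T^{k-1}\bar x,\ z_k),\qquad d_k=(T^{k-1}\bar d,\ -z_k).
$$
Then $x^{k+1}=x^k+td_k$. At each $x^k$ implant $\operatorname{diag}(U^{k-1}\bar HU^{k-1},a)$ with radius $R_k=\frac14\eta\rho^{k-1}$. Since $1-\rho\ge\eta$, the balls have disjoint projections on the $u$-axis.

The partial sums of this construction converge uniformly together with their gradients. So the limit is $\mu$-strongly convex and $L$-smooth. Its gradient at $0$ is $(0,0,c)$, which gives $x^*=0$ and $F(x^*)=0$.

*Step 4: the starting point.* Take $p_0=c_4$ in setting (i) and $p_0=2p/(1-\sigma)$ in setting (ii). In both cases $h\le\frac12(1-\sigma)p_0$. For large $Z$ put $d_0=(T^{-1}\bar d,-Z)$, and define $c'$ by
$$
d_0^\top(\bar G,c')=-(p_0-h)\|d_0\|_P^2.\tag{14}
$$
Then $c'Z-(p_0-h)Z^2$ does not depend on $Z$. Set $c=c'-hz_1$ and $x^0=x^1-d_0$. The gradient at $x^1$ is $(\bar G,c')$.

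The vector $\xi=-p_0Pd_0-\nabla f_0(x^0)$ is independent of $z_1$. It stays bounded as $Z\to\infty$, because its first two entries are constant and its third is $(p_0-h)Z-c'$. We complete the definition of $f$ by adding
$$
\psi\big(2\|x-x^0\|/Z\big)\,\xi^\top(x-x^0),
$$
with $\psi$ as in Lemma 2. This term is supported in $\{z\ge Z/2\}$, and its Hessian tends to $0$ uniformly as $Z\to\infty$. So for large $Z$, uniformly in $z_1$, the function $f$ is still $\mu$-strongly convex and $L$-smooth, it is unchanged on $\{z\le2\}$, and $c\ge p$.

Now $\nabla f(x^0)=-p_0Pd_0$ and $x^0+d_0$ is feasible, so $v_0=d_0$. Up to terms independent of $Z$ and $z_1$,
$$
F(x^1)-F(x^0)=-(p_0-h/2)Z^2,\qquad\sigma\Delta_0(d_0)=-\sigma p_0Z^2 .
$$
Hence $t_0=1$ for large $Z$. Fix such a $Z$, and then choose $z_1$ with $c'z_1\le m\eta/K$. Since $1-\rho^2\le4t\tau\le t$, it follows that
$$
c'z_k\le m\eta\rho^{2(k-1)}/K,\qquad k\ge1.\tag{15}
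$$

*Step 5: the directions.* Suppose that the algorithm has produced $x^0,\dots,x^k$ and $d_{k-1}$, where $k\ge1$. Then $p_k=p$. In setting (ii) this follows from (14) for $k=1$, and from (10) and $h=p$ for $k\ge2$.

Because $c\ge p$, the point $x^k-P_k^{-1}\nabla f(x^k)$ has a negative last coordinate. So does $x^k+d_{k-1}$. Put $e_k=(T^{k-1}\bar e,0)$. Projecting both points and using (12), we find
$$
v_k=(T^{k-1}\bar v,\ -z_k),\qquad s_k=v_k-(\ell/\rho+\nu)e_k .
$$
By (13), $e_k$ is conjugate to $v_k$ with respect to $\nabla^2f(x^k)$.

Since $r^2/t^2\le\beta\tau$, both $\|v_k\|$ and $\|s_k-v_k\|$ are $O(\rho^{k-1})$. Also $\kappa\le1/\theta'$. So Remark 1 applies for $\epsilon\le(\theta')^C$, and $\tilde s_k=s_k-v_k$.

The point $x^k+\alpha v_k+\alpha'e_k$ is feasible exactly when $\alpha\le1$. Thus $\Delta_k$ and $\Phi_k$ separate in $(\alpha,\alpha')$. By (3) and $P_k\succeq bI\succeq\nabla^2f(x^k)$, the optimal $\alpha$ is $1$. By (13), the optimal $\alpha'$ is $\ell-\nu$. So by (12) the minimizer over the plane is $d_k$, and Algorithm 1 computes it.

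*Step 6: the line search.* The $(u,y)$-part of $f_0$ gives the expression in Lemma 3 with
$$
D=(1+\rho)m\eta(1+\beta)\rho^{2(k-1)},\qquad\frac BD=\frac{(1+\rho)(\beta+\eta)}{1+\beta}=\omega+O(1/K).
$$
The terms in $z$ contribute $O(c'z_k)=O(D/K)$ by (15). The trial points have $u<\rho^{k-1}$, so they miss the balls with index below $k$. The implants therefore contribute at most $LR_k^2/2$, which is $O(D/K)$ by (11). Hence $t_k=t$, and the induction is complete.

Finally, (15) shows that $\mathcal E_k$ lies between $\frac12(m+Mr^2)\rho^{2(k-1)}$ and $1+2\eta$ times this number. Therefore $\mathcal E_{k+1}/\mathcal E_k\ge\rho^2/(1+2\eta)\ge1-6\eta$. ∎

**Remark 3.** The function in Theorem 2 is $C^\infty$ away from $x^*$, and the multiplier $c$ is positive. Its Hessian has no limit at $x^*$, which the hypotheses of Proposition 1 allow.

### 4.3 Worst-case complexity

For $\delta\in(0,\frac12]$, we count the iterations needed to reach $\mathcal E_k\le\delta\mathcal E_1$. The count starts at $x^1$ because Proposition 1(i) does.

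**Corollary 1.** *Suppose that Assumption 1 holds.*

*(i) Let $c_4\ge64c_3$ and $\epsilon\le\theta^C$. Over all problems (1), starting points and admissible preconditioners, the worst-case count is $\Theta(\theta^{-1}\log(1/\delta))$.*

*(ii) Let $c_1=\mu$, $c_2=L$, $1\le\chi\le\kappa^2/K$ and $\epsilon\le(\kappa^2\chi)^{-C}$. Let $P_k=p_kP$ with (8). Over all problems, starting points, initial scales $p_0$ and matrices $P$ of condition number $\chi$, the worst-case count is $\Theta(\kappa^2\chi\log(1/\delta))$.*

*Proof.* In (i), the upper bound is Proposition 1(i). The lower bound follows from Theorem 1 if $c_3\le c_2$. Otherwise it follows from Theorem 2(i), where $\theta'=\theta$.

In (ii), the lower bound is Theorem 2(ii). For the upper bound, (8) implies $\lambda_{\max}(P_k)\ge\mu$ and $\lambda_{\min}(P_k)\le L$. Apply Proposition 1(i) at iteration $k$ with these eigenvalues as $c_4$ and $c_3$. This gives $\theta=1/(\kappa^2\chi)$. ∎

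The table compares these counts with Proposition 1(ii), under the hypotheses of Corollary 1 with $[c_1,c_2]=[\mu,L]$. The factor $\log(1/\delta)$ is omitted.

| Preconditioner | Without momentum | Algorithm 1 |
|---|---|---|
| variable, $\mu I\preceq P_k\preceq LI$ | $O(\kappa^2)$ | $\Theta(\kappa^3)$ |
| $P_k=p_kP$ with (8) | $O(\kappa\chi)$ | $\Theta(\kappa^2\chi)$ |

## 5 Local convergence on a LASSO problem

In Section 4 the subspace problem was solved exactly, and the loss came from the model. We now make the model exact and show that splitting it into one-dimensional problems can prevent fast local convergence. Powell [11] showed that conjugate gradients started in a wrong direction can converge only linearly on a quadratic. The mechanism here is different, because the subspace is the whole space. Consider
$$
\min_{x\in\mathbb R^2}\ \tfrac12(x_1-2)^2+\tfrac\kappa2x_2^2+\|x\|_1.\tag{16}
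$$
Its solution $x^*=(1,0)$ is strictly complementary.

**Theorem 3.** *Let $\kappa\ge50$, $\sigma\le\frac12$, $c_1\le1$, $c_2\ge\kappa$, $\epsilon\ge0$ and $P_k=2\kappa I$. There is a starting point from which Algorithm 1, applied to (16), converges to $x^*$ and satisfies*
$$
x^k_2\ne0,\qquad\mathcal E_{k+1}\ge\Big(1-\frac6\kappa\Big)\mathcal E_k,\qquad\operatorname{span}\{v_k,s_k\}=\mathbb R^2\qquad\text{for all }k\ge1.
$$
*Thus exact minimization of $\Phi_k$ over the subspace would return $x^*$, while steps 3 and 4 obtain at most the fraction $6/\kappa$ of that decrease.*

*Proof.* Put $u=x_1-1$, $w=x_2$, $Q=\operatorname{diag}(1,\kappa)$ and $\tau=1/(2\kappa)\le1/100$. For $u>-1$,
$$
F(x)-F(x^*)=\tfrac12u^2+\tfrac\kappa2w^2+|w|.
$$
The finite differences are exact, so steps 3 and 4 minimize $F$ along lines. Optimality in step 4, or (3) for $k=0$, gives $\Delta_k(d_k)\le-\|d_k\|_Q^2$. Hence $F(x^k+d_k)-F(x^k)\le\frac12\Delta_k(d_k)$, and $t_k=1$ for all $k$.

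*Step 1: one iteration.* For $\zeta>0$ let $\rho(\zeta)=(1-\zeta)(1+\tau/\zeta)$. The function $1-\rho(\zeta)=\zeta+\tau-\tau/\zeta$ is increasing. It equals $\tau$ at $\sqrt\tau$ and exceeds $3\tau$ at $2\sqrt\tau$. Let $\zeta_-<\zeta_+$ be the points of $(\sqrt\tau,2\sqrt\tau)$ at which it equals $\frac32\tau$ and $3\tau$, and put
$$
\mathcal I=\{\tau(1-\zeta):\zeta_-\le\zeta\le\zeta_+\}\subset[0.8\tau,\tau].
$$

Consider an iterate with small $u>0$ and $|w|=\xi u^2$, where $\xi=\tau(1-\zeta)\in\mathcal I$. Then $v=-(\tau u,w)$. Assume for now that $s$ is not parallel to $v$. All limits below are taken as $u\to0$ and are uniform in $\xi\in\mathcal I$.

On the range $\alpha>1$, the derivative of $F(x+\alpha v)$ vanishes at
$$
\alpha_1=\frac{\tau-\xi+\kappa\xi^2u^2}{\tau^2+\kappa\xi^2u^2}\longrightarrow\frac\zeta\tau>1 .
$$
By convexity this is the minimizer.

The direction $\tilde s$ is parallel to $e=(\kappa w^2/(\tau u),-w)$. At $\alpha=1$ the smooth part of the gap along $x+\alpha e$ has derivative $O(w^2)$, while the nonsmooth part is $|1-\alpha||w|$. So the minimum is at this kink, and $\alpha_2\tilde s=e$. Consequently,
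$$
\tilde d=-\big(u(\zeta+o(1)),\ w(1+\zeta/\tau+o(1))\big).
$$

Beyond the kink along $\tilde d$, and as long as $x_1>0$, the derivative of $F(x+\alpha\tilde d)/u^2$ is affine in $\alpha$. It tends to $-\zeta(1-\alpha\zeta)+\xi(1+\zeta/\tau)$, which vanishes when $1-\alpha\zeta=\rho$, where $\rho=\rho(\zeta)$. The zero of the derivative therefore corresponds to the point
$$
u^+=(\rho+o(1))u,\qquad w^+=-\operatorname{sign}(w)\big(\rho(1-\rho)-\xi+o(1)\big)u^2 .
$$
Since $\rho\ge0.97$, we have $\rho(1-\rho)\ge1.4\tau>\xi$. So this point does lie beyond the kink, and it is the next iterate.

The quantities $u^+$ and $\xi^+=|w^+|/(u^+)^2$ depend continuously on $(u,\xi)$, and
$$
\xi^+\longrightarrow\frac{\rho(1-\rho)-\xi}{\rho^2}.
$$
This limit is at most $0.7\tau/0.97^2<0.75\tau$ at $\zeta_-$, and at least $1.9\tau$ at $\zeta_+$. Hence there is $u_1\in(0,1)$ such that the following hold for $0<u\le u_1$ and $\xi\in\mathcal I$:

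- $(1-4\tau)u\le u^+\le(1-\tau)u$ and $ww^+<0$;
- $\xi^+$ lies below $\mathcal I$ when $\zeta=\zeta_-$, and above $\mathcal I$ when $\zeta=\zeta_+$.

*Step 2: an infinite orbit.* Iterate this map from $(u_1,\xi_1)$. We construct closed intervals $\mathcal I=\mathcal I_1\supset\mathcal I_2\supset\cdots$ such that, for $\xi_1\in\mathcal I_k$, we have $\xi_1,\dots,\xi_k\in\mathcal I$, and $\xi_1\mapsto\xi_k$ maps $\mathcal I_k$ onto $\mathcal I$.

Given $\mathcal I_k$, the continuous function $\xi_1\mapsto\xi_{k+1}$ takes values on both sides of $\mathcal I$. So it maps some closed subinterval $\mathcal I_{k+1}$ onto $\mathcal I$. Choose $\xi_1\in\bigcap_k\mathcal I_k$ and put $w_1=\xi_1u_1^2$.

*Step 3: the run.* Start from $u_0=u_1/(1-\tau)$ and $w_0=2w_1+2\tau$. The first step leads to $(u_1,w_1)$. The direction $d_0=-\big(\frac{\tau u_1}{1-\tau},w_1+2\tau\big)$ is not parallel to $v_1$, because $w_1\ne2(1-\tau)$.

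For $k\ge2$, both $d_{k-1}$ and $v_k$ have a negative first entry, and their second entries have opposite signs. So $s_k=d_{k-1}$ is never parallel to $v_k$, and the algorithm follows the orbit. Along it, $\frac12u_k^2\le\mathcal E_k\le\frac12(1+4\tau)u_k^2$. Therefore
$$
\frac{\mathcal E_{k+1}}{\mathcal E_k}\ge\frac{(1-4\tau)^2}{1+4\tau}\ge1-12\tau=1-\frac6\kappa .\qquad∎
$$

## 6 Conclusions

Under the conditions of Corollary 1, no analysis can improve the linear rate of $\mathrm{P^2GM}$\_CM by more than a constant factor. The loss from the preconditioner and the loss from the curvature model multiply. For variable preconditioners, Theorem 1 shows that longer memory does not prevent this. A better guarantee requires stronger assumptions or a change in the method. One simple change is to search along $v_k$ as well and keep the better point, which restores the bound of Proposition 1(ii).

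Three questions are left open.

- Theorem 1 varies the preconditioner, and Theorem 2 uses a constraint. We do not know whether order $\kappa^2\chi$ can occur when $g=0$ and $P$ is fixed.
- The zigzags of Section 4 use negative momentum coefficients and a small difference step. The sharp rate with nonnegative coefficients, as in [10], or with $\epsilon$ of order one, is not settled here.
- The starting point in Theorem 3 is special. It would be useful to know whether the method identifies the support from almost every starting point.
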